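# A Dichotomy for Local Approximation of Weighted Edge Labeling Problems in Bounded Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum weight matching in bounded degree graphs has a deterministic distributed approximation scheme that runs in $O(\log^* n)$ rounds. We determine which weighted edge labeling problems share this property. A problem is specified by a finite family of vertex constraints, or score functions, over a finite alphabet. Its instances place these functions on the vertices arbitrarily and give arbitrary bounded weights to the labels. An $\varepsilon$-approximation may lose $\varepsilon n$ in value and may label $\varepsilon n$ edges inconsistently.

Exactly two cases occur, and an explicit condition on the individual functions separates them. In the first case, every fixed accuracy is achieved deterministically with $O(\log^* n)$ rounds or $O(\log^* n)$ probes per query. In the second case, some fixed accuracy requires $\Omega(\log n)$ rounds even with private randomness, and $\Omega(\sqrt n)$ probes deterministically. For two labels, the first case consists of the valuated delta-matroids, and shared randomness adds exactly the supermodular families. For packing constraints we obtain feasible $(1-\varepsilon)$-approximations for arbitrary nonnegative weights. These take $O(\log^* n)$ rounds if all constraints are matroids, and require $\Omega(\log n)$ rounds for some fixed $\varepsilon$ otherwise.

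## 1 Introduction

Even, Medina and Ron [EMR15] showed that a $(1-\varepsilon)$-approximate maximum weight matching can be computed deterministically in $O(\log^* n)$ rounds when the degree, the accuracy and the range of the weights are constant. In contrast, bipartite vertex cover has no approximation scheme with $o(\log n)$ rounds [GS14], although it is the dual of bipartite matching. We ask what makes matching local, and which other problems are local for the same reason.

**The problems.** Fix a finite alphabet $\Sigma$. A *vertex function* is a map $f:\Sigma^k\to\mathbb R\cup\{-\infty\}$ that is finite somewhere. A tuple is *allowed* if $f$ is finite on it. Let $\mathcal F$ be a finite family of vertex functions of arity at most $\Delta$, where $\Delta\ge2$.

An instance of the problem $\Pi(\mathcal F)$ is an $n$-vertex graph $G$ with the following inputs. Every vertex $v$ has a function $f_v\in\mathcal F$ whose arguments are the half-edges at $v$, in port order. Every half-edge $h$ has weights $w_h:\Sigma\to[-W,W]$.

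A *labeling* $A$ assigns labels to the half-edges so that the tuple $A_v$ at every vertex is allowed. Its value is
$$\mathrm{val}(A)=\sum_v f_v(A_v)+\sum_h w_h(A_h).$$
An edge is *torn* if its two halves have different labels. A *solution* is a labeling without torn edges, and $\mathrm{OPT}$ is the largest value of a solution. Algorithms need only be correct on instances that have a solution.

An *$\varepsilon$-approximation* is a labeling with value at least $\mathrm{OPT}-\varepsilon n$ and at most $\varepsilon n$ torn edges. Allowing a few torn edges lets us include problems such as perfect matching, in which exact feasibility is already a global task. If all functions are finite everywhere, the torn edges can be relabeled at a loss of $O(\varepsilon n)$.

**The criterion.** Call $\ell(x)=\sum_i\ell_i(x_i)$ a *linear function*. A pair $\{a,b\}$ of distinct allowed tuples is a *tie* of $f$ if $a$ and $b$ are the only maximizers of $f+\ell$ for some linear $\ell$. A tie is a *fork* if $a$ and $b$ differ in at least three coordinates. For rational $f$, one linear program decides whether a given pair is a tie.

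**Theorem 1.** *Let $\mathcal F$ be a finite family of vertex functions.*

*(a) Suppose that no function in $\mathcal F$ has a fork. Then for every fixed $W$ and every $\varepsilon\in(0,1)$, an $\varepsilon$-approximation for $\Pi(\mathcal F)$ can be computed deterministically in*
$$\Delta^{O(1/\varepsilon^2)}+O(1/\varepsilon^2)\cdot\log^* n$$
*rounds, where the constants depend on $\mathcal F$ and $W$. For fixed $\varepsilon$, it can also be computed deterministically and statelessly with $O(\log^* n)$ probes per query, and with private randomness in $O(1)$ rounds.*

*(b) Suppose that some function in $\mathcal F$ has a fork. Then for some fixed $W$ and $\varepsilon>0$, computing an $\varepsilon$-approximation requires $\Omega(\log n)$ rounds even with private randomness, and $\Omega(\sqrt n)$ probes for deterministic stateless algorithms. With private randomness, $O(\log n)$ rounds suffice for every fixed $W$ and $\varepsilon$.*

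For packing problems we obtain the usual multiplicative guarantee, with no torn edges. A *packing constraint* is a nonempty family of sets of ports that is closed under taking subsets. The task is to choose an edge set of maximum weight that satisfies the constraint of every vertex. Matching is the case in which only sets of size at most one are allowed.

**Theorem 2.** *Let $\mathcal F$ be a finite family of packing constraints, and let the edge weights be nonnegative.*

*(a) If every constraint is a matroid, then a feasible set of weight at least $(1-\varepsilon)\mathrm{OPT}$ can be computed deterministically in $\Delta^{O(R)}+O(R\log^* n)$ rounds. Here $R=O(\varepsilon^{-2}\log(\Delta/\varepsilon))$ regardless of the range of the weights, and $R=O(1/\varepsilon)$ for unit weights. For fixed $\varepsilon$, a deterministic stateless algorithm needs $O(\log^* n)$ probes.*

*(b) Otherwise, for some fixed $\varepsilon>0$, this task requires $\Omega(\log n)$ rounds and $\Omega(\sqrt n)$ probes, even with shared randomness.*

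For two labels we also determine when shared randomness helps. We identify Boolean tuples with sets, and call $f$ *supermodular* if $f(X\cup Y)+f(X\cap Y)\ge f(X)+f(Y)$ for all $X,Y$.

**Theorem 3.** *Let $\Sigma=\{0,1\}$, and suppose that some function in $\mathcal F$ has a fork.*

*(a) If every function in $\mathcal F$ is supermodular, then for all fixed $W$ and $\varepsilon$, an $\varepsilon$-approximation can be computed with shared randomness in $O(1)$ rounds and with $O(1)$ probes.*

*(b) Otherwise, for some fixed $W$ and $\varepsilon>0$, it requires $\Omega(\log n)$ rounds and $\Omega(\sqrt n)$ probes, even with shared randomness.*

| Family | Rounds, deterministic | Rounds, private coins | Rounds, shared coins | Probes, deterministic | Probes, randomized |
|---|---|---|---|---|---|
| No fork, any $\Sigma$ | $O(\log^* n)$ | $O(1)$ | $O(1)$ | $O(\log^* n)$ | $O(1)$ |
| Fork, any $\Sigma$ | $\Omega(\log n)$ | $\Theta(\log n)$ | not classified | $\Omega(\sqrt n)$ | not classified |
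| Fork, Boolean, supermodular | $\Omega(\log n)$ | $\Theta(\log n)$ | $O(1)$ | $\Omega(\sqrt n)$ | $O(1)$ |
| Fork, Boolean, otherwise | $\Omega(\log n)$ | $\Theta(\log n)$ | $\Theta(\log n)$ | $\Omega(\sqrt n)$ | $\Omega(\sqrt n)$ |

*Table 1: Upper bounds hold for all fixed $W,\varepsilon$, and lower bounds for some fixed $W,\varepsilon$. The $\log^* n$ rounds in the first row are necessary for matching [CHW08, LW08].*

### 1.1 Techniques

**Short augmentations without paths.** The algorithms of [EMR15] rest on the fact that a matching with no short augmentation is nearly optimal [HK73, PS04]. The usual proof cuts the symmetric difference of two matchings into short paths. For general constraints, the difference of two solutions can be an expander. One can try to trace paths through it by pairing half-edges at each vertex. However, a path that returns to a vertex may combine two exchanges that are allowed separately and forbidden together.

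Our main structural result, Theorem 6, proves the short augmentation property for all fork-free functions without constructing paths. We take a minimal counterexample and cut it at three distant edges. The cut instance is again fork-free, so a proper part of it is also profitable. This part might be a tiny piece that profits only from one cut. We exclude that possibility by charging a price for each cut, and by including the best tiny pieces in advance.

**Local simulation.** We follow the method of [NO08, EMR15]: describe a global improvement algorithm, and simulate it using a coloring and maximal independent sets.

**Lower bounds.** Copies of a fork force all parts of an expander to make the same binary choice. Small weights then make this choice an approximate majority of the input.

### 1.2 Related Work

For weighted matching, Harris [Har19] obtained $\tilde O(\varepsilon^{-4}\log^2\Delta+\varepsilon^{-1}\log^* n)$ deterministic rounds. The dependence on $\Delta$ for approximate matching was recently lowered to $\tilde O(\log^{1.5}\Delta)$ [FDM26]. For matching itself, these bounds are much better than ours in $\Delta$ and $\varepsilon$. We know of no earlier scheme with $o(\log n)$ rounds for weighted problems with arbitrary matroid constraints.

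Boudier et al. [BKM+26] classify local optimization problems on directed cycles. Yoshida [Yos11] relates constant-time approximation of bounded degree constraint satisfaction problems to their basic linear relaxation. Theorem 3(a) is of that type and uses standard threshold rounding [Lov83]. The basic relaxation does not explain Theorem 1(a), since for matching it has a gap on a triangle.

Boolean fork-free functions are, up to sign, the valuated delta-matroids of Cheung, Chin, Liu and Vinzant [CCLV25]. Feder [Fed01] identified delta-matroids as the Boolean constraints that cannot simulate fan-out. Closure under composition, which underlies Lemma 5, is known for delta-matroids [BC95] and for valuated even delta-matroids [KMT07].

Sequential approximation schemes are known for unweighted matroid parity [LSV13], for the weighted problem in strongly base orderable matroids [Sot14], and recently for the weighted problem in all matroids [SKP26, Section 9]. We claim no new sequential result for these problems.

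The idea of forcing agreement on an expander is due to Göös and Suomela [GS14]. We combine it with a sensitivity argument of the kind used for pseudodeterministic algorithms [GGR13].

## 2 Preliminaries

### 2.1 Notations

Distances are measured in $G$, and $B_r(v)$ is the ball of radius $r$ around $v$. A half-edge $h$ is located at its vertex $v_h$. For a function $s$ on half-edges, we write $s(Z)=\sum_{h\in Z}s(h)$. The expression $[\cdot]$ is $1$ if the enclosed statement holds and $0$ otherwise. Lower bounds are asserted for infinitely many $n$.

### 2.2 The DistLocal and CentLocal Models

DistLocal is the standard LOCAL model, with synchronous rounds, unbounded messages and distinct identifiers bounded by a polynomial in $n$. A vertex knows its own function and weights, and outputs the labels of its half-edges.

A CentLocal algorithm is queried on a vertex and returns the labels of its half-edges. It may probe any vertex to learn that vertex's input and neighbors. It is *stateless*: nothing is stored between queries. If it is randomized, all queries use the same random string.

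In both models, a randomized algorithm must produce a correct labeling with probability at least $2/3$. An $r$-round algorithm can be simulated with $\Delta^{r+1}$ probes per query [PR07].

### 2.3 Known Results

- **(F1)** A graph of maximum degree $d$ can be colored with $\mathrm{poly}(d)$ colors deterministically in $O(\log^* n)$ rounds [Lin92]. A deterministic stateless algorithm does so with $\mathrm{poly}(d)\log^* n$ probes per query [EMR14].
- **(F2)** For fixed $\beta>0$, a randomized $O(\log n)$-round algorithm partitions a graph into clusters. With probability at least $2/3$, the clusters have diameter $O(\log n)$ and at most a $\beta$ fraction of the edges join different clusters [MPX13].
- **(F3)** Suppose that a total function $F:\{0,1\}^N\to\{0,1\}$ is computed with error at most $1/3$ by a randomized algorithm that reads $q$ bits. Then every input has a set of $O(q^2)$ bits whose values determine $F$ [Nis91].
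- **(F4)** There is $c>0$ such that $\Omega(\sqrt N)$ probes are needed to distinguish bipartite cubic graphs on $N$ vertices from cubic graphs in which every 2-coloring leaves $cN$ monochromatic edges [GR02].

## 3 Fork-Free Functions

**Lemma 4.** *(i) Fork-freeness is preserved by adding a linear function, by restricting coordinates to subsets of the labels, and by adding functions of disjoint sets of coordinates.*

*(ii) If $X$ is allowed for a Boolean function $f$ and does not maximize $f$, then $f$ has a tie $\{X,Y\}$ with $f(Y)>f(X)$.*

*Proof.* (i) Adding a linear function does not change the ties. A tie of a restriction is a tie of the original function, because the excluded labels can be given very negative weights. The maximizers of a sum over disjoint coordinates form a product set. If there are exactly two, they differ within one summand and form a tie of it.

(ii) Consider the convex hull of the points $(\mathbf 1_Y,t)$ with $t\le f(Y)$. Every allowed $Y$ gives a vertex $(\mathbf 1_Y,f(Y))$ of this polyhedron. The vertex of $X$ does not maximize $t$, so $t$ increases along some edge leaving it. Unbounded edges point downward, so this edge is bounded. A linear functional exposing a bounded edge has a positive coefficient on $t$. Hence the endpoints form a tie. ∎

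**Lemma 5 (Splitting).** *Let $g:2^I\to\mathbb R\cup\{-\infty\}$ be fork-free, with $g(I)>g(\emptyset)>-\infty$. Group some elements of $I$ into disjoint pairs, and call the other elements terminals. Then some $Y\subseteq I$ with $g(Y)>g(\emptyset)$ splits no pair and contains at most two terminals.*

*Proof.* We first show that contracting one pair $\{h,h'\}$ preserves fork-freeness. Let $g_{ij}$ be the restriction of $g$ in which $h$ has value $i$ and $h'$ has value $j$. The contraction is $\max(g_{00},g_{11})$. Let $\{X_0,X_1\}$ be a tie of the contraction. After adding a linear function, we may assume that these two sets are its only maximizers.

If both sets attain the maximum in $g_{00}$, or both attain it in $g_{11}$, then they form a tie of a restriction of $g$, so $|X_0\triangle X_1|\le2$. Otherwise, after renaming, $X_0$ is the unique maximizer of $g_{00}$ and $X_1$ is the unique maximizer of $g_{11}$. If $g_{01}$ and $g_{10}$ are identically $-\infty$, then $\{X_0,X_1\cup\{h,h'\}\}$ is a tie of $g$, and the same bound follows.

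In the remaining case, assume by symmetry that $g_{10}$ is finite somewhere. Add a small generic linear function, so that $g_{10}$ has a unique maximizer $X$ while those of $g_{00}$ and $g_{11}$ do not change. Fixing $h'$ to $0$ and adjusting the weight of $h$ shows that $\{X_0,X\cup\{h\}\}$ is a tie of $g$. Thus $|X_0\triangle X|\le1$. Fixing $h$ to $1$ and adjusting the weight of $h'$ gives $|X\triangle X_1|\le1$ in the same way. Again $|X_0\triangle X_1|\le2$.

Now contract all pairs. The result is a fork-free function $\bar g$ on the set $T$ of terminals. Its value $\bar g(X)$ is the maximum of $g(Y)$ over the sets $Y$ that split no pair and satisfy $Y\cap T=X$. If $\bar g(\emptyset)>g(\emptyset)$, we are done. Otherwise $\bar g(\emptyset)=g(\emptyset)<\bar g(T)$, and Lemma 4(ii) gives a set $X$ with $|X|\le2$ and $\bar g(X)>g(\emptyset)$. ∎

**Examples.** We represent a constraint by the function that is $0$ on allowed sets and $-\infty$ elsewhere.

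*A packing constraint is fork-free if and only if it is a matroid.* Adjacent vertices of a matroid polytope differ in at most two elements [Sch03, Chapter 40]. A packing constraint that is not a matroid has allowed sets $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$, such that no element of $J\setminus I$ can be added to $I$ [Sch03, Chapter 39]. Restrict to sets between $I\cap J$ and $I\cup J$. Give weight $2$ to the element of $I\setminus J$ and weight $1$ to each element of $J\setminus I$. Then $\{I,J\}$ is a fork.

*A degree constraint $|X|\in D$ is fork-free if and only if consecutive members of $D$ differ by at most two.* Let $\{X,Y\}$ be a fork. If neither set contained the other, exchanging one element of each would give further maximizers. So assume $X\subset Y$. If an intermediate size were allowed, the sets of that size between $X$ and $Y$ would have the maximum weight on average, which is impossible. Conversely, a larger gap gives two nested allowed sets with no allowed set between them, and these form a fork. Thus Theorem 1(a) covers the weighted general factor problems that satisfy the gap condition of Cornuéjols [Cor88].

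## 4 Short Augmentations

**Terminology and Notation.** Let $U$ be a set of half-edges. In the applications, $U$ is where the current labeling differs from an optimal solution, and a subset $Z\subseteq U$ is a partial move toward that solution.

Some edges with both halves in $U$ are declared *links*. Each link $e$ has a *size* $s_e>0$. Put $s(h)=s_e$ if $h$ is a half of the link $e$, and $s(h)=0$ for other half-edges.

A link is *inner* for $Z$ if both of its halves lie in $Z$. If exactly one half of a link lies in $Z$, that half is a *defect* of $Z$. The set of defects is denoted by $\partial Z$. The *graph of $Z$* consists of the vertices $v_h$ for $h\in Z$, together with the inner links. Connectivity and components of $Z$ refer to this graph.

**Theorem 6.** *Let $g(Z)=\sum_v g_v(\{h\in Z:v_h=v\})$, where every $g_v$ is fork-free and $g_v(\emptyset)=0$. Assume that the sizes of links in one component of $U$ differ by a factor of at most $\Gamma\ge1$. Let $L\ge1$ be an integer and let $R=32L\lceil\log_2(2\Gamma)\rceil$. Suppose that numbers $\iota(v)\ge0$ satisfy*
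$$g(Z)\le s(\partial Z)+\iota(v)\qquad\text{whenever } Z\subseteq U \text{ lies in } B_R(v).\tag{1}$$
*Then*
$$g(U)\le\frac2L\,s(U)+\Delta\sum_v\iota(v).$$

*Proof.* Define
$$\gamma(Z)=g(Z)-\frac2L\,s(Z)-\sum_{h\in Z}\iota(v_h).$$
This function is fork-free, and it is additive on sets that share no vertex. It suffices to prove $\gamma(U)\le0$. We prove a stronger statement, for which we need three definitions.

- A half-edge $h$ is *light in $Z$* if every inner link of $Z$ with an endpoint within distance $L$ of $h$ has size at least $s(h)/2$.
- A set $Z$ is *admissible* if its defects are light in $Z$ and are at pairwise distance at least $L$.
- A *stub at $h$* is a set $P$ with $\partial P=\{h\}$, all of whose elements are at distance less than $L$ from $h$. The *price* $\pi_Z(h)$ is the maximum of $0$ and the values $\gamma(P)$ over all stubs $P\subseteq Z$ at $h$.

If $Y\subseteq Z$, then lightness in $Z$ implies lightness in $Y$, and $\pi_Y\le\pi_Z$. We claim that
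$$\gamma(Z)\le\pi_Z(\partial Z)\qquad\text{for every admissible } Z\subseteq U.\tag{2}$$
Since $U$ has no defects, this proves the theorem.

Let $Z$ be a smallest admissible set violating (2), and write $\pi=\pi_Z$. Then $Z\ne\emptyset$. By minimality and the monotonicity of prices,
$$\gamma(Y)\le\pi(\partial Y)\qquad\text{for every admissible } Y\subsetneq Z.\tag{3}$$

*Step 1: $Z$ is connected.* The components of $Z$ are admissible, and their defects partition $\partial Z$. If there were several components, adding (3) over them would give (2).

*Step 2: $Z$ has at most two defects.* Apply Lemma 5 to the function $Y\mapsto\gamma(Y)-\pi(Y\cap\partial Z)$ on subsets of $Z$, with the inner links as pairs. We get a set $Y$ with $\partial Y=Y\cap\partial Z$, with $|\partial Y|\le2$, and with $\gamma(Y)>\pi(\partial Y)$. This set is admissible, so (3) forces $Y=Z$.

*Step 3: $Z$ is not contained in $B_R(p_0)$, where $p_0$ is any vertex of $Z$.* Suppose that it is. Then (1) gives
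$$\gamma(Z)\le s(\partial Z)-\frac2L\,s(Z).\tag{4}$$
The set $Z$ is not a stub, because stubs satisfy (2) by the definition of the price.

Let $h$ be a defect of $Z$. Some element of $Z$ is at distance at least $L$ from $h$: either there is a second defect, or this follows because $Z$ is not a stub. By connectivity, a simple path of $L$ inner links starts at $v_h$. Since $h$ is light, each of these links contributes at least $s(h)$ to $s(Z)$ through its two halves. Thus $s(h)\le s(Z)/L$.

There are at most two defects, so (4) gives $\gamma(Z)\le0$. This contradicts the choice of $Z$.

*Step 4: choosing three links.* Put $\rho=R/16=2L\lceil\log_2(2\Gamma)\rceil$. By Steps 1 and 3, $Z$ has vertices $p_0,\dots,p_4$ with $\mathrm{dist}(p_0,p_i)=4\rho i$. For each $i$, choose an inner link $e$ of $Z$ that minimizes
$$s_e\cdot2^{\mathrm{dist}(p_i,e)/(L+1)},$$
where the distance is taken to the nearer endpoint of $e$.

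Comparing $e$ with an inner link at $p_i$ gives $\mathrm{dist}(p_i,e)\le(L+1)\log_2\Gamma$. So both halves of $e$ are within distance $\rho$ of $p_i$. Moreover, an inner link $e'$ with an endpoint within distance $L$ of a half of $e$ satisfies $\mathrm{dist}(p_i,e')\le\mathrm{dist}(p_i,e)+L+1$, and hence $s_{e'}\ge s_e/2$. So both halves of $e$ are light in $Z$.

The five chosen links are at pairwise distance at least $2\rho\ge4L$. Each defect of $Z$ is therefore at distance less than $2L$ from at most one of them. Keep three links $e_1,e_2,e_3$ that are at distance at least $2L$ from all defects.

*Step 5: splitting at the three links.* Name the halves of $e_i$ so that $\pi(e_i^+)\ge\pi(e_i^-)$. If $\pi(e_i^+)>0$, let $P_i\subseteq Z$ be a stub at $e_i^+$ that attains this price. Otherwise let $P_i=\emptyset$. The three sets share no vertex. Their union $P$ satisfies $\gamma(P)=\sum_i\pi(e_i^+)$, and it contains no defect of $Z$ and no $e_i^-$. Define
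$$\beta(Y)=\gamma(Y)-\pi(Y\cap\partial Z)-\sum_{i=1}^3\pi(e_i^+)\big([e_i^+\in Y]-[e_i^-\in Y]\big).$$
Then $\beta$ is fork-free, $\beta(P)=0$, and $\beta(Z)=\gamma(Z)-\pi(\partial Z)>0$.

Every inner link of $Z$ other than $e_1,e_2,e_3$ lies entirely inside $P$ or entirely outside $P$. Apply Lemma 5 to $X\mapsto\beta(P\cup X)$ on subsets of $Z\setminus P$, with the links of the latter kind as pairs. The half-edges $e_1^-,e_2^-,e_3^-$ are terminals, so the resulting set omits one of them. We obtain $Y$ with
$$P\subseteq Y\subsetneq Z\qquad\text{and}\qquad\beta(Y)>0.$$
The defects of $Y$ are the elements of $Y\cap\partial Z$, together with at most one half of each $e_i$. By Step 4, $Y$ is admissible.

It remains to compare $\beta(Y)$ with (3). If $\pi(e_i^+)>0$, then $e_i^+\in Y$. The $i$th term of the sum in $\beta(Y)$ is then $\pi(e_i^+)$ if $e_i^+$ is a defect of $Y$, and $0$ otherwise. If $\pi(e_i^+)=0$, then this term vanishes, as do the prices of both halves of $e_i$. Consequently,
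$$\gamma(Y)-\pi(\partial Y)=\beta(Y)>0,$$
which contradicts (3). ∎

## 5 DistLocal and CentLocal Algorithms for Fork-Free Problems

**Terminology and Notation.** Let the set of *states* be either all labelings or all solutions. Let $\Phi$ be an objective that is a sum of terms, each depending on the labels at one vertex or on one edge. For a state $A$, let $\mathrm{imp}_A(v)\ge0$ be the largest increase of $\Phi$ obtainable by passing to a state that differs from $A$ only in $B_{R+1}(v)$.

Two vertices *conflict* if they are at distance at most $2R+3$. The conflict graph has degree at most $d=\Delta^{2R+4}$. The balls $B_{R+1}$ of nonconflicting vertices are disjoint and nonadjacent. Their improvements can therefore be applied together, and the gains add.

**Description of the Global Algorithm.**

> **Algorithm 1.** *Input:* an initial state $A$, and parameters $R$ and $\delta$.
>
> 1. Color the conflict graph with $\mathrm{poly}(d)$ colors.
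> 2. Repeat $T=\lceil12\Delta d^2/\delta\rceil$ times:
>    - Call $v$ a *candidate* if $\mathrm{imp}_A(u)\le2d\cdot\mathrm{imp}_A(v)$ for all $u$ that conflict with $v$.
>    - Scanning the colors in order, choose a maximal set $I$ of pairwise nonconflicting candidates.
>    - Apply a best improvement of every vertex in $I$.
> 3. Return $A$.

The *randomized variant* uses no coloring. In each iteration it marks every vertex independently with probability $1/(2d)$. The set $I$ consists of the marked vertices that conflict with no other marked vertex.

**Lemma 7.** *Suppose that the values of $\Phi$ lie in an interval of length $M$, and that for some number $\Theta$ every state satisfies*
$$\Theta-\Phi(A)\le\Delta\sum_v\mathrm{imp}_A(v).\tag{5}$$
*Then Algorithm 1 returns a state with $\Phi(A)\ge\Theta-\delta M$. The randomized variant does so with probability at least $2/3$.*

*Proof.* The case $M=0$ is immediate. Let $S=\sum_v\mathrm{imp}_A(v)$. Charge each noncandidate to a conflicting vertex whose improvement is more than $2d$ times larger. Each vertex is charged at most $d$ times, so the noncandidates contribute at most $S/2$ to $S$.

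Every candidate outside $I$ conflicts with some $v\in I$, and its improvement is at most $2d\cdot\mathrm{imp}_A(v)$. Hence the iteration gains at least $S/(2(1+2d^2))\ge S/(6d^2)$.

Call an iteration *deficient* if it starts with $\Phi(A)<\Theta-\delta M$. By (5), it gains at least $\delta M/(6\Delta d^2)$. So not all $T$ iterations are deficient, and the claim follows because $\Phi$ never decreases.

In the randomized variant, each vertex lies in $I$ with probability at least $1/(4d)$. The expected number of deficient iterations is thus at most $4\Delta d/\delta\le T/3$, and Markov's inequality applies. ∎

**Implementation.** By (F1), the coloring takes $O(R\log^* n)$ rounds. The rest takes $\Delta^{O(R)}/\delta$ rounds, and the randomized variant needs only this second term. The output of a vertex is determined by the inputs and colors in a ball whose size does not depend on $n$. Querying these colors by (F1) gives a deterministic stateless CentLocal algorithm with $O(\log^* n)$ probes for fixed $\Delta$, $R$ and $\delta$.

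*Proof of Theorem 1(a).* Let $K\ge1$ bound the absolute value of $f_v$ plus the weights at $v$, on allowed tuples. Put $C=3K/\varepsilon$. The states are all labelings, and
$$\Phi(A)=\mathrm{val}(A)-C\cdot(\text{number of torn edges of } A).\tag{6}$$
If $\Phi(A)\ge\mathrm{OPT}-\varepsilon n$, then $A$ has at most $3Kn/C=\varepsilon n$ torn edges, so $A$ is an $\varepsilon$-approximation. Initially, each vertex picks any allowed tuple.

To verify (5), fix a labeling $A$ and an optimal solution $A^*$. Let $U$ be the set of half-edges on which they differ. Every edge with both halves in $U$ is a link of size $C$. An edge with exactly one half in $U$ is torn in $A$; give that half a bonus of $C$. Give a bonus of $C/2$ to each half of a link that is torn in $A$.

For $Z\subseteq U$, let $A^Z$ agree with $A^*$ on $Z$ and with $A$ elsewhere. Let $g(Z)$ be $\mathrm{val}(A^Z)-\mathrm{val}(A)$ plus the bonuses in $Z$. This is $-\infty$ if some tuple of $A^Z$ is not allowed. By Lemma 4(i), $g$ has the form required in Theorem 6.

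On every edge that has no defect of $Z$, the bonuses equal the decrease in the penalty. On an edge with a defect, the error is at most $C$. Therefore
$$g(U)=\mathrm{OPT}-\Phi(A)\qquad\text{and}\qquad g(Z)\le s(\partial Z)+\Phi(A^Z)-\Phi(A).$$
Thus (1) holds with $\iota=\mathrm{imp}_A$.

Take $\Gamma=1$ and $L=\lceil4C\Delta/\varepsilon\rceil$, so that $R=O(1/\varepsilon^2)$. Since $s(U)\le C\Delta n$, Theorem 6 gives (5) with $\Theta=\mathrm{OPT}-\varepsilon n/2$. Apply Lemma 7 with $M=(2K+C\Delta)n$ and $\delta=\varepsilon/(4K+2C\Delta)$. ∎

## 6 An Approximation Scheme for Matroid Constraints

*Proof of Theorem 2(a).* The states are the feasible edge sets, $\Phi$ is the total weight, and the initial state is empty. Put $L=\lceil24/\varepsilon\rceil$. To verify (5), fix a feasible set $A$ and an optimal set $A^*$. Let $D=A\triangle A^*$, so that $w(D)\le2\,\mathrm{OPT}$.

*Separating the weight scales.* This step is used only in the analysis. Put $b=2\Delta L$, and let the *level* of an edge of positive weight be $\lfloor\log_b w_e\rfloor$. Let $X\subseteq D$ consist of:

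- the edges of weight zero;
- the edges adjacent to an edge of $D$ that is at least $b$ times heavier;
- the edges whose level lies in the residue class modulo $L$ that has the least weight in $D$.

The second and third groups each weigh at most $w(D)/L$, so $w(X)\le4\,\mathrm{OPT}/L$. Adjacent edges of $D\setminus X$ have levels that differ by at most one, and one residue class of levels is missing. So the weights in a component of $D\setminus X$ differ by a factor of at most $\Gamma=b^L$. For unit weights, take $X=\emptyset$ and $\Gamma=1$ instead. In both cases, the radius $R$ of Theorem 6 is as stated in Theorem 2.

*The gain function.* Let $U$ consist of the halves of the edges of $D$. The links are the edges of $D\setminus X$, with sizes $s_e=w_e$. Each half of an edge $e\in D$ has the following gain.

| | $e\in A^*\setminus A$ | $e\in A\setminus A^*$ |
|---|---|---|
| $e\notin X$ | $w_e/2$ | $-w_e/2$ |
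| $e\in X$ | $0$ | $-w_e$ |

Let $g(Z)$ be the total gain of $Z$ if switching the half-edges of $Z$ leaves an independent set at every vertex. Otherwise let $g(Z)=-\infty$. Matroids are fork-free, so $g$ has the form required in Theorem 6. Also,
$$g(U)=\mathrm{OPT}-w(A)-w(X).$$

Suppose that $g(Z)$ is finite and $Z$ lies in $B_R(v)$. Remove from $A$ every edge that has a half in $Z$, and add every link of $A^*\setminus A$ that has both halves in $Z$. The result is feasible, because subsets of independent sets are independent. It differs from $A$ only in $B_{R+1}(v)$, and its weight is at least $w(A)+g(Z)-s(\partial Z)$. Hence (1) holds with $\iota=\mathrm{imp}_A$.

Since $s(U)\le4\,\mathrm{OPT}$, Theorem 6 gives (5) with $\Theta=(1-12/L)\mathrm{OPT}$. Apply Lemma 7 with $M=\mathrm{OPT}$ and $\delta=\varepsilon/2$. ∎

## 7 Lower Bounds for Problems with a Fork

**Blocks.** Let $\{a,b\}$ be a fork of a function $f\in\mathcal F$ of arity $k$, witnessed by a linear function $\ell$. Let $m$ be the maximum of $f+\ell$. Choose $\kappa>0$ so that every other tuple has value at most $m-\kappa$. Let $S$ be the set of coordinates in which $a$ and $b$ differ, and fix $t\in S$.

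A *block* is a $k$-dimensional cube in which the edges of direction $i$ use port $i$ at both ends. Every vertex has the function $f$ and the weights $\ell$. The *core* is the subcube through the origin spanned by the directions in $S$. Since $|S|\ge3$, the core has at least four edges of direction $t$. Call three of them *sockets*. The core remains connected when the sockets are deleted.

To *splice* two edges $uu'$ and $vv'$ means to replace them by $uv'$ and $vu'$, keeping the ports.

Given a labeling, the *color* of a block is $1$ if port $t$ of its origin has label $b_t$, and is $0$ otherwise. A block is *good* if each of its vertices has the tuple $a$ or $b$, and no edge incident with it is torn. In a good block, all core vertices have the same tuple, which is determined by the color.

*Proof of Theorem 1(b).* Take a family of cubic graphs with edge expansion bounded below by a positive constant, and let $H$ be a member with $N$ vertices. Create a block for each vertex of $H$. For each edge of $H$, splice one unused socket of each of its two blocks. The resulting graph has $n=2^kN$ vertices, and we fix their identifiers. Using $a$ everywhere is a solution, and so is using $b$ everywhere.

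For $z\in\{0,1\}^N$, modify the weights at port $t$ of the origin of block $j$, so that the block earns an additional $\tau\in(0,1)$ exactly when its color is $z_j$. With $|z|$ denoting the number of ones,
$$\mathrm{OPT}\ge mn+\tau\max(|z|,N-|z|).$$
We choose the constant $\tau$ small, and then the constant $\varepsilon$ much smaller. Every $\varepsilon$-approximation then has two properties.

1. *At least $0.9N$ blocks have the same color.* The additional weights total at most $\tau N$. Hence at most $(\tau N+\varepsilon n)/\kappa+2\varepsilon n$ blocks are not good. Adjacent good blocks have the same color. So $O((\tau+\varepsilon)N)$ edges of $H$ join different colors, and expansion gives the claim.

2. *This color is $1$ if $|z|\ge3N/4$, and is $0$ if $|z|\le N/4$.* Without the additional weights, the value is at most $mn$. So in both cases, at least $3N/4-\varepsilon n/\tau>N/2$ blocks $j$ have color $z_j$. With the wrong majority color, at most $N/4+N/10$ blocks would.

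Consider a deterministic stateless algorithm with $q$ probes. Let $F(z)$ be the majority color of its output. This is a total Boolean function. By Property 1, querying the origin of a uniformly random block computes $F$ with error at most $0.1$. Each probe reveals at most one bit of $z$.

By (F3), some $O(q^2)$ bits of the input $0^N$ determine that $F=0$. By Property 2, these must be more than $N/4$ bits, since otherwise all remaining bits could be set to $1$. Thus $q=\Omega(\sqrt n)$.

Next consider an $r$-round algorithm with private randomness. We may assume $\Delta^{2r+1}\le N/1000$, since otherwise $r=\Omega(\log n)$ already. Let $p(z)$ be the expected fraction of blocks of color $1$. Blocks whose origins are at distance more than $2r$ have independent colors, so this fraction has variance at most $1/1000$. By Chebyshev's inequality, it is within $0.1$ of $p(z)$ with probability at least $0.9$. Hence this happens in some successful run.

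Property 1 now gives $p(z)\le0.2$ or $p(z)\ge0.8$ for every $z$. Define $F(z)=[p(z)\ge0.8]$. This function takes the values prescribed by Property 2. Simulating a random origin computes it with error at most $0.2$, while reading at most $\Delta^{r+1}$ bits. As before, $\Delta^{r+1}=\Omega(\sqrt n)$, so $r=\Omega(\log n)$.

For the upper bound, apply (F2) with $\beta=\varepsilon/\Delta$. Each cluster chooses a best labeling of its own half-edges that tears no internal edge. The restriction of an optimal solution is one of its options. So the total value is at least $\mathrm{OPT}$, and only edges between clusters are torn. ∎

## 8 Shared Randomness

In this section $\Sigma=\{0,1\}$. A tie is *nested* if one of its sets contains the other. Let $Q_f$ be the convex hull of the allowed tuples of $f$, and let $\hat f$ be the concave envelope of $f$ on $Q_f$. The *threshold set* of $x\in Q_f$ is $\{i:x_i\ge\theta\}$, where $\theta$ is uniform in $(0,1]$.

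**Lemma 8.** *The following are equivalent:*

*(i) $f$ is supermodular.*

*(ii) Every tie of $f$ is nested.*

*(iii) For every $x\in Q_f$, the threshold set is allowed and its expected value under $f$ is $\hat f(x)$.*

*Proof.* Under (i), the union and the intersection of two maximizers of $f+\ell$ are maximizers. This gives (ii). Applying (iii) to the midpoint of two allowed sets gives (i).

Assume (ii), and let $x\in Q_f$. Choose a linear $\ell$ such that $x$ maximizes $\hat f+\ell$. Then $x$ lies in the convex hull of the set $\mathcal M$ of maximizers of $f+\ell$. Every tie of the constraint $\mathcal M$ is a tie of $f$, by a small perturbation of $\ell$.

Let $X,Y\in\mathcal M$, and let $Z\in\mathcal M$ be maximal subject to $X\subseteq Z\subseteq X\cup Y$. Suppose that $i\in Y\setminus Z$. Apply Lemma 4(ii) to the objective $[i\in\cdot\,]$ on the members of $\mathcal M$ inside $X\cup Y$. It gives a tie between $Z$ and a set containing $i$. This tie is nested, which contradicts the maximality of $Z$. Thus $\mathcal M$ is closed under unions, and by symmetry under intersections.

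Among the distributions on $\mathcal M$ with mean $x$, take one that maximizes the expected squared cardinality. Its support is a chain, since replacing two incomparable sets by their union and intersection increases that quantity. The only distribution with mean $x$ that is supported on a chain is the distribution of the threshold set. This gives (iii). ∎

*Proof of Theorem 3(a).* Extend the objective (6) to the product of the polytopes $Q_{f_v}$ by
$$\Psi(x)=\sum_v\hat f_v(x_v)+\sum_h\big((1-x_h)w_h(0)+x_hw_h(1)\big)-C\sum_{\text{edges }\{h,h'\}}|x_h-x_{h'}|.$$
This function is concave. Its domain has Euclidean diameter $O(\sqrt n)$, and at every point it has a locally computable supergradient of norm $O(\sqrt n)$.

The average of $T$ steps of projected supergradient ascent is therefore within $O(n/\sqrt T)$ of the maximum [Bub15, Theorem 3.2]. Projection is performed separately at each vertex, so each step takes one round. After $O(1)$ rounds we have a point $x$ with $\Psi(x)\ge\max\Phi-\varepsilon n/3$.

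Round all coordinates with one shared threshold $\theta$. An edge $\{h,h'\}$ is torn with probability $|x_h-x_{h'}|$. By Lemma 8, the result is a labeling $A$ with $\mathbb E\,\Phi(A)=\Psi(x)$. Markov's inequality gives $\Phi(A)\ge\max\Phi-\varepsilon n\ge\mathrm{OPT}-\varepsilon n$ with probability at least $2/3$. ∎

*Proof of Theorem 3(b).* By Lemma 8, some $f'\in\mathcal F$ has a tie $\{c,c'\}$ that is not nested. So there are coordinates $i,j$ with $c_i=c'_j=0$ and $c_j=c'_i=1$. An *inverter* is a cube built from $f'$ and the weights of this tie, in the same way as a block. Good inverters are defined like good blocks.

Given a cubic graph $H$ on $N$ vertices, create a block for each vertex and an inverter for each edge $uv$. At the origin of this inverter, splice the edge of direction $i$ with an unused socket of block $u$. Splice the edge of direction $j$ with an unused socket of block $v$. The instance has $n=\Theta(N)$ vertices, and each probe to it can be answered with $O(1)$ probes to $H$.

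Suppose that $H$ is bipartite. Use $a$ in the blocks of one side and $b$ in the blocks of the other side. Each inverter can then use either $c$ or $c'$ throughout. This is a solution in which every vertex attains its maximum. Hence in any $\varepsilon$-approximation, all but $O(\varepsilon N)$ blocks and inverters are good. Two good blocks joined by a good inverter have different colors. So the block colors leave only $O(\varepsilon N)$ edges of $H$ monochromatic.

Now take a randomized stateless algorithm with $q$ probes. Fix its random string, and stop it with a default answer if it exceeds $q$ probes. It then defines a 2-coloring of every $H$, even when the instance has no solution. By sampling $O(1)$ edges of $H$, we can estimate the fraction of monochromatic edges to any fixed accuracy.

For small $\varepsilon$, a constant number of repetitions of this test distinguishes the two cases of (F4) with $O(q)$ probes. Thus $q=\Omega(\sqrt n)$. The bound on rounds follows from the simulation in Section 2.2. ∎

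*Proof of Theorem 2(b).* A packing constraint that is not a matroid has the fork $\{I,J\}$ from Section 3, and this fork is not nested. So Theorem 3(b) applies.

Given an instance of $\Pi(\mathcal F)$, give each edge the sum of $w_h(1)-w_h(0)$ over its two halves. Replace negative weights by zero, run a $(1-\varepsilon)$-approximation algorithm, and delete the edges of negative weight from its output. The result is a solution with additive error $O(\varepsilon n)$. This reduction costs $O(1)$ additional rounds and a constant factor in probes. ∎

## 9 Future Work

The classification concerns problems in which the functions may be wired arbitrarily and all bounded weights may occur. The algorithms remain valid when the wiring or the weights are restricted, but the lower bounds need not. We do not know whether the gap between $\log^* n$ and $\log n$ persists in those settings. It also remains open to classify larger alphabets under shared randomness, and to reduce the dependence on $\Delta$ in Theorem 2 to the polylogarithmic dependence known for matching.

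## References

[BC95] A. Bouchet and W. H. Cunningham. Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM J. Discrete Math.*, 1995.

[BKM+26] T. Boudier, F. Kuhn, A. Modanese, R. Stimpert, and J. Suomela. Classification of local optimization problems in directed cycles. arXiv:2602.13046, 2026.

[Bub15] S. Bubeck. Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.*, 2015.

[CCLV25] N. Cheung, T. Chin, G. Liu, and C. Vinzant. Valuated delta matroids and principal minors of Hermitian matrices. arXiv:2507.16275, 2025.

[CHW08] A. Czygrinow, M. Hańćkowiak, and W. Wawrzyniak. Fast distributed approximations in planar graphs. *DISC*, 2008.

[Cor88] G. Cornuéjols. General factors of graphs. *J. Combin. Theory Ser. B*, 1988.

[EMR14] G. Even, M. Medina, and D. Ron. Deterministic stateless centralized local algorithms for bounded degree graphs. *ESA*, 2014. See also arXiv:1402.3796.

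[EMR15] G. Even, M. Medina, and D. Ron. Distributed maximum matching in bounded degree graphs. *ICDCN*, 2015. arXiv:1407.7882.

[FDM26] Faster deterministic distributed matching: breaking the log-squared barrier. arXiv:2612.31570, 2026.

[Fed01] T. Feder. Fanout limitations on constraint systems. *Theoret. Comput. Sci.*, 2001.

[GGR13] O. Goldreich, S. Goldwasser, and D. Ron. On the possibilities and limitations of pseudodeterministic algorithms. *ITCS*, 2013.

[GR02] O. Goldreich and D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.

[GS14] M. Göös and J. Suomela. No sublogarithmic-time approximation scheme for bipartite vertex cover. *Distributed Computing*, 2014.

[Har19] D. G. Harris. Distributed local approximation algorithms for maximum matching in graphs and hypergraphs. *FOCS*, 2019.

[HK73] J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Comput.*, 1973.

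[KMT07] Y. Kobayashi, K. Murota, and K. Tanaka. Operations on M-convex functions on jump systems. *SIAM J. Discrete Math.*, 2007.

[Lin92] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.

[Lov83] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[LSV13] J. Lee, M. Sviridenko, and J. Vondrák. Matroid matching: the power of local search. *SIAM J. Comput.*, 2013.

[LW08] C. Lenzen and R. Wattenhofer. Leveraging Linial's locality limit. *DISC*, 2008.

[MPX13] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[Nis91] N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.*, 1991.

[NO08] H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.

[PR07] M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoret. Comput. Sci.*, 2007.

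[PS04] S. Pettie and P. Sanders. A simpler linear time $2/3-\varepsilon$ approximation for maximum weight matching. *Inform. Process. Lett.*, 2004.

[Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[SKP26] Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.

[Sot14] J. A. Soto. A simple PTAS for weighted matroid matching on strongly base orderable matroids. *Discrete Appl. Math.*, 2014.

[Yos11] Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. *STOC*, 2011.
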